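# Sharp Membership Privacy for Ensembles in Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Langevin Dynamics (SGLD) makes predictions by averaging many checkpoints of one training run. Wu et al. (2019) bounded a plug-in score for the membership leakage of this ensemble, with an error term that vanishes once the average has converged. We bound the leakage to the Bayes-optimal attacker, with no convexity or mixing assumption.

Let the loss of the target sample vary by at most $B$, and let the initialization have relative entropy $H$ from the posterior. Suppose the attacker sees the final weights together with measurements of any number of checkpoints, of total Shannon capacity $C$. We show that the attacker's advantage is at most $\frac34B\sqrt{2+H+16C}$, plus an explicit step-size term. An ensemble that answers $q$ queries with Gaussian noise of level $\sigma$ has $C\le q/(2\sigma^2)$, whatever its size and weights. For the Langevin diffusion, the bound is optimal up to a universal constant in all of $B$, $H$ and $C$. Some noise is necessary, since an exact ensemble prediction can reveal membership completely.

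## 1 Introduction

SGLD (Welling and Teh 2011) adds Gaussian noise to mini-batch gradient steps so that the iterates explore the Bayesian posterior. Its prediction is a weighted average $\hat y=\sum_tw_tf(x,\theta_t)$ over the iterates. A membership attack tries to learn from this output whether a given sample was in the training set.

Wu et al. (2019) measured this risk by the membership privacy leakage (Mpl) loss. For a negative log-likelihood bounded by $\bar B$, their main theorem bounds the expected loss of the ensemble by

$$
\frac{\bar B}{4}\big(e^{2\bar B}-1\big)+O(r_L),\qquad r_L=\frac{1+\sum_t\epsilon_t^2}{\sum_t\epsilon_t}, \tag{1}
$$

where the sums run over the step sizes $\epsilon_{t_0},\dots,\epsilon_{t_0+L}$ of the ensemble.

Two difficulties remain. First, (1) concerns a plug-in score, obtained by substituting $\hat y$ into the optimal attack on a *single* posterior sample. We show that (1) is false for the optimal attack on $\hat y$. Second, the remainder hides mixing constants, which can be enormous for non-convex losses.

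Later time-uniform analyses treat the last iterate and keep the others hidden, so they do not cover ensembles. The obstacle is real: we construct a run in which each of two checkpoints is almost perfectly private, while the pair reveals membership. To our knowledge, every earlier guarantee for non-convex ensembles either grows with the training time or rests on convergence of the average.

We show that leakage is governed by the amount of information released about the trajectory. Our contributions are as follows.

- We bound the true Mpl loss of SGLD under any fixed collection of checkpoint measurements (Theorem 1). The main term does not depend on the training time, the number of checkpoints, the dimension or the size of the gradients.
- We give matching attacks (Theorem 2). For the diffusion, the worst-case advantage has order $\min\{1,B\sqrt{1+H+C}\}$.
- For the plug-in score itself, we reduce the constant in (1) to $\min\{B/4,\,3B^2/32\}$, where $B\le\bar B$ (Proposition 1).

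Section 2 reviews earlier work, Section 3 gives the upper bounds, and Section 4 gives the attacks. The appendix proves the technical lemmas.

## 2 Related Work

**Posterior Sampling and Membership Attacks.** One exact posterior sample is differentially private when the loss is bounded (Wang, Fienberg, and Smola 2015). Sablayrolles et al. (2019) derived the optimal attack on such a sample. Heller and Fetaya (2021) showed that SGLD can lose privacy before it converges, even when its target is private. The closest result on ensembles is due to Bertazzi et al. (2025, Section 3.2). They prove privacy of a noisy Monte Carlo average when the averages on neighboring datasets can be coupled closely, and they derive this condition from concentration around the posterior means. We need no such concentration.

**SGLD.** Composition and pathwise arguments cover the whole trajectory, but their bounds grow with time (Wang, Fienberg, and Smola 2015; Bertazzi et al. 2025). Time-uniform bounds for the last iterate are known under convexity (Chourasia, Ye, and Shokri 2021; Altschuler and Talwar 2022) and in several non-convex settings (Asoodeh and Diaz 2023; Chien and Li 2024; Bertazzi et al. 2025). For least squares, arXiv:2510.16687 treats several iterates and their average through an explicit diffusion model. Harel et al. (2025) bound generalization at all times by the initial relative entropy. We borrow their use of this quantity in place of mixing.

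**Information Inequalities.** Bounding a response by entropy production is the idea behind thermodynamic uncertainty relations (Hasegawa and Van Vu 2019; Dechant and Sasa 2020), and our inequality (7) is one of these. The entropy balance under measurement goes back to Sagawa and Ueda (2012); see Tojo, Sagawa, and Funo (2026) for an uncertainty relation that includes it. Our Lemma 4 adapts the erasure-channel comparison of Polyanskiy and Wu (2017), with a Hellinger bound on contraction of the kind given by Ordentlich and Polyanskiy (2022). The main new ingredient is Lemma 2, a response inequality for bounded perturbations of the potential that can be summed over checkpoints.

## 3 Theoretical Analysis

### 3.1 Notation and Setting

Fix a dataset $\mathcal S$ and a target sample $z$. Put $\mathcal D_0=\mathcal S$, $\mathcal D_1=\mathcal S\cup\{z\}$ and $N=|\mathcal D_1|$. For a prior $p$ on $\mathbb R^d$ and a loss $l$, define

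$$
U_m(\theta)=-\log p(\theta)+\sum_{z'\in\mathcal D_m}l(z',\theta),\qquad p_m\propto e^{-U_m},\qquad \ell=l(z,\cdot)=U_1-U_0 .
$$

The loss may be a negative log-likelihood, or a tempered or clipped version of one. Logarithms are natural, and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

**SGLD.** On $\mathcal D_m$ the algorithm starts from $\theta_0\sim\mu_m$ and runs

$$
\theta_{t+1}=\theta_t-\frac{\epsilon_t}{2}\big(\nabla U_m(\theta_t)+\zeta_t\big)+\eta_t,\qquad \eta_t\sim\mathcal N(0,\epsilon_tI),\quad 0\le t<T .
$$

Here $\zeta_t$ is the error of an unbiased gradient estimate from a fresh mini-batch. The *diffusion version* replaces $\theta_t$ by $X_{s_t}$, where $s_t=\frac12\sum_{i<t}\epsilon_i$ and

$$
dX_s=-\nabla U_m(X_s)\,ds+\sqrt2\,dW_s . \tag{2}
$$

**Membership Attack.** The attacker knows $\mathcal S$, $z$ and the algorithm, and has prior $P(m=1)=\lambda\in(0,1)$. The attacker observes

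$$
O=(Y_0,\dots,Y_T,\theta_T),\qquad Y_t\sim Q_t(\cdot\mid\theta_t),
$$

or any function of $O$. The channels $Q_t$ are fixed in advance, do not depend on $m$, and act independently given the trajectory.

We say that $Q_t$ has *capacity at most* $c_t$ if some law $\nu_t$ satisfies $\mathrm{KL}(Q_t(\cdot\mid\theta)\,\|\,\nu_t)\le c_t$ for all $\theta$. The mutual information between input and output is then at most $c_t$ for every input law. A hidden checkpoint has $c_t=0$, and a $k$-valued output has $c_t\le\log k$. We write $C=\sum_tc_t$.

### 3.2 Membership Privacy Analytical Framework

We apply the definition of Wu et al. to what the attacker observes:

$$
\mathrm{Mpl}=\max\{P(m=1\mid O)-\lambda,\,0\}.
$$

As in their theorem, its expectation $\mathbb E_1$ is taken over training on $\mathcal D_1$. The *advantage* $\mathrm{Adv}$ is the total variation distance between the laws of the observation under $m=0$ and $m=1$.

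**Lemma 1.** *We have*

$$
\lambda(1-\lambda)\,\mathrm{Adv}\le\mathbb E_1[\mathrm{Mpl}]\le(1-\lambda)\,\mathrm{Adv}.
$$

*Moreover, $\mathbb E_1[\mathrm{Mpl}]\to1-\lambda$ when $\mathrm{Adv}\to1$.*

*Proof.* Let $q_0,q_1$ be the densities of the observation, and let $\bar q=\lambda q_1+(1-\lambda)q_0$. Then $\mathrm{Mpl}=\lambda(1-\lambda)(q_1-q_0)_+/\bar q$. Where this is positive, $1\le q_1/\bar q\le1/\lambda$, which gives the two inequalities. The limit follows from

$$
\mathbb E_1[P(m=0\mid O)]=\int\frac{(1-\lambda)q_0q_1}{\bar q}\le\frac1\lambda\int\min(q_0,q_1)=\frac{1-\mathrm{Adv}}{\lambda}.\qquad\square
$$

### 3.3 Uniform Bound for the Mpl Loss

**Assumption 1.** The functions $U_0$ and $\ell$ are smooth, $e^{-U_0}$ is integrable, the diffusions (2) do not explode, and $\sup\ell-\inf\ell\le B$.

The next assumption is used only to compare SGLD with its diffusion version.

**Assumption 2.** The prior is $\mathcal N(0,vI)$. For $m=0,1$, the gradient $\nabla U_m$ is $\Lambda$-Lipschitz, every mini-batch estimate of $\sum_{z'\in\mathcal D_m}\nabla l(z',\theta)$ has norm at most $G$, and $\mathbb E|\theta_0|^2\le R^2$. The step sizes satisfy $\epsilon_t\le\min\{2v,6d/\Gamma^2\}$, where $\Gamma=2G+(R+\sqrt{2vd})/v$.

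**Theorem 1 (Uniform bound in expectation).** *Let $\rho$ be any law on $\mathbb R^d$, and put*

$$
H=\mathrm{KL}(\rho\|p_0),\qquad\delta=\mathrm{TV}(\mu_0,\rho)+\mathrm{TV}(\mu_1,\rho),\qquad\kappa=G^2+\tfrac12\Lambda\sqrt d .
$$

*Under Assumptions 1 and 2, for every $T$,*

$$
\frac{\mathbb E_1[\mathrm{Mpl}]}{1-\lambda}\le\mathrm{Adv}\le\frac34B\sqrt{2+H+16C}+\delta+\kappa\Big(\sum_{t<T}\epsilon_t^2\Big)^{1/2}. \tag{3}
$$

*For the diffusion version, (3) holds without its last term and under Assumption 1 alone.*

Two choices of $\rho$ are useful.

- **From the prior.** Suppose $\mu_0=\mu_1=p$ and every sample loss varies by at most $B$. Taking $\rho=p$ gives $\delta=0$ and $H\le NB$. No burn-in is required.
- **After burn-in.** Suppose $\theta_{t_0}$ is within total variation $\delta_0$ of $p_m$ for both $m$. Restart the clock at $t_0$ and take $\rho=p_0$. Then $H=0$ and $\delta\le2\delta_0+B/4$. Here $\mathrm{TV}(p_0,p_1)\le B/4$ because, along $p_u\propto e^{-U_0-u\ell}$, we have $|\partial_up_u(E)|=|\mathrm{Cov}_{p_u}(1_E,\ell)|\le B/4$.

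For square-summable step sizes, as in Welling and Teh (2011), the bound is uniform over all $T$.

**Corollary 1 (Ensembles).** *Let $f(\theta)$ stack the predicted probability vectors at $q$ fixed inputs. Let $\hat y=\sum_tw_tf(\theta_t)$ for any fixed weights $w_t\ge0$ with sum one. If the attacker sees $\theta_T$ and $\hat y+\sigma\xi$, where $\xi\sim\mathcal N(0,I)$ is independent noise, then (3) holds with main term*

$$
\frac34B\sqrt{2+H+8q/\sigma^2}.
$$

*Proof.* For $w_t>0$ let $Y_t=f(\theta_t)+\sigma\xi_t/\sqrt{w_t}$, with independent standard Gaussians $\xi_t$. Since $|f|^2\le q$, this channel has capacity at most $w_tq/(2\sigma^2)$. Given the trajectory, $\sum_tw_tY_t$ has the law of $\hat y+\sigma\xi$. $\square$

For example, let $l$ be $\beta/N$ times a loss with values in $[0,1]$, and start from the prior. The main term is then at most $\frac{3\beta}{4N}\sqrt{2+\beta+8q/\sigma^2}$, for every ensemble size and training time.

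The proof of Theorem 1 uses four lemmas, proved in the appendix. The first three are stated on a flat torus, where integration by parts is unproblematic. Subtract a constant from $\ell$ so that $|\ell|\le B/2$. Fix $u\in[0,1]$, let $\pi\propto e^{-U_0-u\ell}$, and let $X$ solve (2) with potential $U_0+u\ell$. For an observation $O$ of the path up to time $s$, define

$$
M_s=\frac1{\sqrt2}\int_0^s\nabla\ell(X_r)\cdot dW_r,\qquad J(O)=\mathbb E\big[\mathbb E[M_s\mid O]^2\big].
$$

By Girsanov's theorem, for bounded $F$,

$$
\partial_u\mathbb E[F(O)]=-\mathbb E[F(O)M_s]. \tag{4}
$$

Thus $J(O)$ is the Fisher information that $O$ carries about the weight $u$ of the target sample.

**Lemma 2 (Response over one interval).** *Suppose $\mathrm{KL}(X_0\|\pi)<\infty$, and let $\phi$ be bounded and measurable. Put*

$$
D=\mathrm{KL}(X_0\|\pi)-\mathrm{KL}(X_s\|\pi),\qquad V=\mathbb E\,\mathrm{Var}(\phi(X_s)\mid X_0).
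$$

*Then $|\mathbb E[\phi(X_s)M_s]|\le\frac32B\sqrt{(1+D)V}$.*

The bound involves only the entropy lost and the variance created *during* the interval. This allows it to be summed over consecutive intervals.

**Lemma 3 (Finitely many checkpoints).** *Let $0\le r_1\le\dots\le r_k\le s$. Let $Z_j$ be obtained from $X_{r_j}$ through a channel of capacity at most $\gamma_j$, independently given the path. Then*

$$
J(Z_1,\dots,Z_k,X_s)\le\frac94B^2\Big(1+\mathrm{KL}(X_0\|\pi)+\sum_{j=1}^k(1+\gamma_j)\Big).
$$

Lemma 3 charges one unit for each checkpoint, however weakly it is measured. The next lemma removes this charge by replacing a weak measurement with a stronger one that is rarely made.

**Lemma 4 (Thinning).** *Let $Y$ be obtained from $X_r$ through a channel of capacity at most $c$, where $0<c<1/12$. Let $Z$ consist of $n=\lceil1/(4c)\rceil$ conditionally independent copies of $Y$. Let $O'$ be any observation that is independent of these given the path. Then*

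$$
J(O',Y)\le(1-12c)\,J(O')+12c\,J(O',Z).
$$

**Lemma 5 (Discretization).** *Under Assumption 2, run SGLD and its diffusion version on the same dataset from the same initial law $\mu_m$. The laws of $(\theta_t)_{t\le T}$ and $(X_{s_t})_{t\le T}$ are within total variation $\frac\kappa2(\sum_{t<T}\epsilon_t^2)^{1/2}$.*

**Proof of Theorem 1.** The first inequality is Lemma 1. For the second we may assume $H,C<\infty$ and $B\le1$, since otherwise the main term exceeds one.

*Step 1: the diffusion on a torus, started from $\rho$.* Put $s=s_T$. Discard the channels with $c_t=0$, and keep those with $c_t\ge1/12$. Apply Lemma 4 to the remaining channels one at a time. This bounds $J(O)$ by the average Fisher information of a randomly chosen observation. In it, each weak channel is independently replaced by its $n_t$-fold repetition with probability $12c_t$, and is deleted otherwise.

A repetition has capacity at most $n_tc_t\le1/4+c_t\le1/3$. In Lemma 3, a weak channel therefore contributes at most $12c_t\cdot\frac43=16c_t$ on average. A kept channel contributes $1+c_t\le13c_t$. Also $\mathrm{KL}(\rho\|\pi)\le H+B\le H+1$. Hence, for every $u\in[0,1]$,

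$$
J(O)\le\frac94B^2(2+H+16C).
$$

Apply (4) to $F=1_E-\frac12$. It gives $|\partial_uP(O\in E)|\le\frac12\sqrt{J(O)}$. Integrating over $u$ gives the main term of (3).

*Step 2: passage to $\mathbb R^d$.* Let $\rho^n$ be $\rho$ conditioned on $K_n=[-n,n]^d$. Then $\mathrm{KL}(\rho^n\|p_0)\to H$.

Make $K_{n+2}$ into a torus. With a smooth cutoff, modify $U_0$ and $\ell$ outside $K_{n+1}$ so that near the boundary they equal $\max_{K_{n+2}}U_0$ and $0$, respectively. This does not decrease $U_0$, and it preserves $|\ell|\le B/2$. The normalizing constant can only decrease, so the new posterior density for $m=0$ is at least $p_0$ on $K_n$. Step 1 therefore applies with initial relative entropy at most $H+o(1)$.

The original and modified diffusions can be coupled to agree until they leave $K_n$. By non-explosion, the probability of leaving before time $s$ tends to zero. Since also $\mathrm{TV}(\rho^n,\rho)\to0$, the bound passes to the limit.

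*Step 3: initialization and discretization.* Replacing the initial law $\rho$ by $\mu_0$ and $\mu_1$ costs at most $\delta$. Applying Lemma 5 to both datasets gives the last term of (3). $\square$

### 3.4 Other Theoretical Perspectives

**Connection to Differential Privacy.** If the constants in (3) are uniform over $\mathcal S$ and $z$, and $\Delta$ denotes its right side, then the release is $(0,\Delta)$-differentially private under addition or removal of a sample. This cannot be obtained by composing guarantees for individual checkpoints, as Theorem 2(c) shows.

**The Plug-in Score.** Let $l$ be the negative log-likelihood, so that $B\le\bar B$. Let $\hat y_z$ be the step-weighted average of $e^{-\ell(\theta_t)}$. Wu et al. derive (1) by bounding the expectation of $\max(\tilde s/4,0)$, where

$$
\tilde s=\mathbb E_{p_0}\ell+\log\hat y_z .
$$

They rely on the finite-time analysis of Chen, Ding, and Carin (2015). Theorem 5 of that paper shows that step-weighted averages have bias and mean squared error $O(r_L)$, given regularity of the Poisson equation and bounded gradient variance. We take this conclusion as our hypothesis.

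**Proposition 1.** *Let $B>0$. Suppose $\hat y_z$ estimates $\mu=\mathbb E_{p_1}e^{-\ell}$ with bias and mean squared error $O(r_L)$. Then*

$$
\mathbb E_1[\max(\tilde s/4,0)]\le\min\Big\{\frac B4,\ \frac{3B^2}{32}+O(r_L)\Big\}.
$$

*Proof.* We always have $\tilde s\le\sup\ell-\inf\ell\le B$. Next let $\psi(a)=\log\mathbb E_{p_0}e^{-a(\ell-\mathbb E_{p_0}\ell)}$. Then $\psi'(0)=0$, and $\psi''\le B^2/4$ because $\psi''$ is the variance of $\ell$ under a tilted law. Therefore

$$
\mathbb E_{p_0}\ell+\log\mu=\psi(2)-\psi(1)\le K:=3B^2/8 .
$$

With $e_L=\hat y_z/\mu-1$ we obtain $\tilde s\le K+e_L$. Finally, $(K+e_L)_+\le K+e_L+e_L^2/(4K)$. Take expectations. $\square$

The constant in (1) is at least $B^2/2$. The improvement is thus a factor of at least $16/3$, and it is exponential for large $B$.

## 4 Evaluation

We evaluate the upper bound against explicit models and attacks. Below, $c_*>0$ denotes a universal constant.

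**Theorem 2 (Matching attacks).** *Let $0<B\le1$.*

*(a) There is a one-dimensional classification model with a Gaussian prior for which the following holds. If $\epsilon_t\downarrow0$ and $\sum_t\epsilon_t=\infty$, the noisy step-weighted SGLD ensemble $\hat y+\sigma\xi$ alone gives*

$$
\liminf_{T\to\infty}\mathrm{Adv}\ge c_*\min\{1,B\sqrt q/\sigma\}.
$$

*(b) There is a binary model in which the exact ensemble prediction gives $\mathbb E_1[\mathrm{Mpl}]\to1-\lambda$, while (1) tends to a number below $0.55$. In particular, (1) fails for the true Mpl loss when $\lambda=1/4$.*

*(c) For every $d\ge1$ there is a diffusion satisfying Assumption 1 with $\mathrm{Adv}\ge c_*\min\{1,B\sqrt d\}$. This can be achieved with $\delta=0$ and either $(H,C)=(0,d\log2)$ or $(H,C)=(d\log2,0)$. Moreover, two checkpoints that are both exact posterior samples can have advantage arbitrarily close to $0$ separately and arbitrarily close to $1$ together.*

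*(d) Fix $H,C\ge0$. Consider all diffusions satisfying Assumption 1 with a common initial law of relative entropy at most $H$ from $p_0$, and all releases of capacity at most $C$. The supremum of $\mathrm{Adv}$ is within universal constant factors of $\min\{1,B\sqrt{1+H+C}\}$.*

### 4.1 Attack on Long Ensembles

*Proof of (a) and (b).* Take $\mathcal S=\emptyset$, the prior $\mathcal N(0,1)$ and full gradients. Let $h(\theta)$ be the standard normal distribution function, and let $\ell=\log2+Bh$. At every input the model predicts

$$
(f_1,f_2,f_3)=\big(e^{-\ell},\ (1-e^{-\ell})h,\ (1-e^{-\ell})(1-h)\big),
$$

and $z$ has the first label.

Under $p_u\propto e^{-U_0-u\ell}$, the variable $h$ has density at least $1/e$ on $[0,1]$, so its variance is at least $1/(12e)$. As a function of $h$, the coordinate $f_2$ has slope at least $1/2$. Hence

$$
\mathbb E_{p_0}f_2-\mathbb E_{p_1}f_2=B\int_0^1\mathrm{Cov}_{p_u}(f_2,h)\,du\ge\frac{B}{24e}. \tag{5}
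$$

We use the following theorem of Lamberton and Pagès (2002). Consider the Euler scheme of a diffusion with constant nondegenerate noise and Lipschitz drift $b$ satisfying $x\cdot b(x)\le a_1-a_2|x|^2$, where $a_2>0$. If the steps decrease to zero and have infinite sum, the step-weighted empirical measures converge weakly to the invariant law, almost surely.

It follows that $\hat y\to\mathbb E_{p_m}f$. The laws of $\hat y+\sigma\xi$ therefore converge in total variation to Gaussians with covariance $\sigma^2I$. By (5), their means are at least $B\sqrt q/(24e)$ apart. This proves (a).

For (b), merge the last two classes and take $B=0.01$. Both labels then have loss at most $\bar B=\log2+0.01$, and $\frac{\bar B}4(e^{2\bar B}-1)<0.55$. The two limits of $\hat y_z$ differ by $\mathrm{Var}_{p_0}(e^{-\ell})/\mathbb E_{p_0}e^{-\ell}>0$. A threshold between them has advantage tending to one, and Lemma 1 applies. $\square$

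### 4.2 Attack on Two Checkpoints

The next model has $d$ double wells. The target sample barely changes the posterior, but it slows every barrier crossing.

*Proof of (c).* Let $\chi:\mathbb R\to[0,1]$ be smooth and even, supported in $[-\frac14,\frac14]$, with $\chi(0)=1$. Let $\psi:[0,\infty)\to[0,2]$ be smooth with $\psi(a)=a$ on $[0,1]$. Put $b=B/2$ and

$$
\Psi_m(x)=A(x^2-1)^2+mb\chi(x),\qquad U_0=\sum_{i=1}^d\Psi_0(x_i),\qquad\ell=b\,\psi\Big(\sum_{i=1}^d\chi(x_i)\Big).
$$

Then $0\le\ell\le B$. We fix $d$ and $B$ and let $A\to\infty$. Define

$$
\tau_m=\int_0^1e^{\Psi_m}\int_0^\infty e^{-\Psi_m}.
$$

The first integral concentrates at $0$ and the second at $1$. By Laplace's method, $\tau_0\asymp e^A/A$ and $\tau_1/\tau_0\to e^b$. We run the diffusion until time $s=\tau_0$.

*One coordinate.* Let $\pi_m\propto e^{-\Psi_m}$, and let $\varrho_m=\mathbb E[\operatorname{sgn}(x_0)\operatorname{sgn}(x_s)]$ for the stationary one-dimensional diffusion with potential $\Psi_m$. For odd $\phi$ and $x>0$, Cauchy–Schwarz gives

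$$
\phi(x)^2\le\int_0^xe^{\Psi_0}\int_0^\infty\phi'^2e^{-\Psi_0}.
$$

Integrating yields $\int\phi^2d\pi_0\le(\tau_0+O(1))\int\phi'^2d\pi_0$. Here the $O(1)$ term is $\int_1^\infty\int_1^xe^{\Psi_0(y)-\Psi_0(x)}dy\,dx$, which is finite and decreasing in $A$. The semigroup preserves odd functions, so $\varrho_0\le e^{-1}+o(1)$.

Next let

$$
\phi(x)=\operatorname{sgn}(x)\,\frac{\int_0^{|x|\wedge1}e^{\Psi_1}}{\int_0^1e^{\Psi_1}} .
$$

Then $\int\phi'^2d\pi_1=1/\tau_1$ and $\|\phi-\operatorname{sgn}\|_{L^2(\pi_1)}\to0$. Jensen's inequality for the spectral measure of $\phi$ gives $\varrho_1\ge\exp(-e^{-b})-o(1)$. Since $\exp(-e^{-b})-e^{-1}\ge3b/(4e)>B/8$, we have $\varrho_1-\varrho_0\ge B/8$ for large $A$.

*Comparison with independent coordinates.* Let $E$ be the closed set where at least two coordinates lie in $[-\frac14,\frac14]$. Outside $E$ we have $U_1=\sum_i\Psi_1(x_i)$.

Choose a smooth $\omega\ge0$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. On that support, $\Psi_1\ge9A/16$. Put $\Omega=\sum_{i<j}\omega(x_i)\omega(x_j)$, so that $\Omega\ge1$ on $E$. For the stationary product diffusion, with generator $\mathcal L$, Itô's formula at the hitting time gives

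$$
P(\text{hit }E\text{ by time }s)\le\int(\Omega+s|\mathcal L\Omega|)\,d\pi_1^{\otimes d}=O\big(A^2e^Ae^{-9A/8}\big)\to0 .
$$

The laws $p_0$, $p_1$ and $\pi_1^{\otimes d}$ are within total variation $o(1)$ of one another, because their potentials differ boundedly on a set of vanishing mass. Thus the diffusion for $m=1$, started from $p_0$ or $p_1$, is within $o(1)$ of the stationary product diffusion up to time $s$.

*The attack.* Start from $p_0$. Release the $d$ signs of $X_0$, and release $X_s$. Then $H=0$ and $C=d\log2$. The number of coordinates whose two signs agree has law $\mathrm{Bin}(d,(1+\varrho_m)/2)$, up to total variation $o(1)$. The success probabilities differ by at least $B/16$. By the standard binomial testing bound and Hoeffding's inequality, these binomial laws are at distance at least $c_*\min\{1,B\sqrt d\}$, and also at least $1-2e^{-dB^2/512}$.

Alternatively, start from $p_0$ conditioned on the positive orthant and release only $X_s$. Then $H=d\log2$ and $C=0$. By symmetry under sign changes, the number of positive coordinates has the same law as the agreement count.

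Finally, start from $p_m$. Each of $X_0$ and $X_s$ then has advantage $\mathrm{TV}(p_0,p_1)=o(1)$. The pair has advantage at least $1-2e^{-dB^2/512}-o(1)$. Take $d$ large and then $A$ large. $\square$

*Proof of (d).* The upper bound is Theorem 1. If $\max(H,C)\ge\log2$, use (c) with $d=\lfloor\max(H,C)/\log2\rfloor$. Otherwise, start the diffusion of Section 4.1 from $p_0$ and release only its final state. As time grows, the advantage tends to $\mathrm{TV}(p_0,p_1)$, which is at least $B/(24e)$ by (5). $\square$

## 5 Conclusions

The worst-case membership leakage of a Langevin run is determined by the range of the target loss, the initial relative entropy and the capacity of the release. A noisy ensemble has bounded capacity at every size, so its privacy does not depend on mixing.

The bound is informative when $B\sqrt{1+H+C}$ is small, as it is for sufficiently tempered losses, and Theorem 2 shows that this restriction is necessary. Two limitations remain. The queries are fixed in advance, and we do not claim that the step-size term, which depends on the dimension and the gradient bounds, is optimal.

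## Appendix

### A. Proof of Lemma 2

Write $\langle F\rangle=\int F\,d\pi$ and $\mathcal E(F,F')=\langle\nabla F\cdot\nabla F'\rangle$. Let $\mathcal L$ and $P_t$ be the generator and semigroup of $X$. They are symmetric in $L^2(\pi)$, and $\langle F\mathcal LF'\rangle=-\mathcal E(F,F')$.

With the diffusion held fixed, $M_s$ is linear in $\ell$. It therefore suffices to prove the bound $3\sqrt{(1+D)V}$ when $|\ell|\le1$.

Let $g$ be the density of $X_0$ with respect to $\pi$. Assume first that $g$ is smooth and positive and that $\phi$ is smooth. Put $g_t=P_tg$ and $\phi_t=P_{s-t}\phi$. Entropy dissipation and Itô's formula for the martingale $\phi_t(X_t)$ give

$$
D=\int_0^s\Big\langle\frac{|\nabla g_t|^2}{g_t}\Big\rangle dt,\qquad V=2\int_0^s\langle g_t|\nabla\phi_t|^2\rangle\,dt,\qquad\mathbb E[\phi(X_s)M_s]=\int_0^s\langle g_t\nabla\ell\cdot\nabla\phi_t\rangle\,dt. \tag{6}
$$

*Step 1: speed of the law.* For smooth $\psi$ with $|\psi|\le1$ and $0<r\le s$,

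$$
r\langle\psi\,\mathcal Lg_r\rangle=-\int_0^r\mathcal E(g_t,P_{r-t}\psi)\,dt .
$$

By Cauchy–Schwarz and the first two identities of (6), applied to $\psi$ on $[0,r]$, the right side is at most $\sqrt{D/2}$ in absolute value. Hence

$$
\|\mathcal Lg_r\|_{L^1(\pi)}\le\frac{\sqrt{D/2}}{r}. \tag{7}
$$

*Step 2: removing the gradient of $\ell$.* By (6),

$$
\mathbb E[\phi(X_s)M_s]=\int_0^s\mathcal E(\ell g_r,\phi_r)\,dr-\int_0^s\langle\ell\,\nabla g_r\cdot\nabla\phi_r\rangle\,dr .
$$

The last integral is at most $\sqrt{DV/2}$ in absolute value. For the first, symmetry gives

$$
\mathcal E(\ell g_r,\phi_r)=\mathcal E(P_{t-r}(\ell g_r),\phi_t)\qquad\text{for every }t\in[r,s].
$$

For $r\le s/2$, average this identity over $t\in[s/2,3s/4]$. For $r>s/2$, choose $t=(r+s)/2$. We obtain

$$
\int_0^s\mathcal E(\ell g_r,\phi_r)\,dr=2\int_{s/2}^s\mathcal E(k_t,\phi_t)\,dt,
$$

where

$$
k_t=\begin{cases}\dfrac2s\displaystyle\int_0^{s/2}P_{t-r}(\ell g_r)\,dr,&s/2\le t<3s/4,\\[2mm] P_{s-t}(\ell g_{2t-s}),&3s/4\le t\le s.\end{cases}
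$$

The semigroup preserves positivity, so $a_t=k_t/g_t$ satisfies $|a_t|\le1$. Put $\alpha=\int_{s/2}^s\langle g_t|\nabla a_t|^2\rangle\,dt$. Since $\nabla k_t=a_t\nabla g_t+g_t\nabla a_t$, Cauchy–Schwarz gives

$$
|\mathbb E[\phi(X_s)M_s]|\le\big(3\sqrt D+2\sqrt\alpha\big)\sqrt{V/2}. \tag{8}
$$

*Step 3: bounding $\alpha$.* Let $\Phi(t)=\langle k_t^2/g_t\rangle\in[0,1]$. On each of the two time intervals, $\Phi'=\langle2a_t\partial_tk_t-a_t^2\partial_tg_t\rangle$. Integration by parts gives

$$
\langle2a_t\mathcal Lk_t-a_t^2\mathcal Lg_t\rangle=-2\langle g_t|\nabla a_t|^2\rangle. \tag{9}
$$

On the first interval, $\partial_tk_t=\mathcal Lk_t$ and $\partial_tg_t=\mathcal Lg_t$. By (9), this interval contributes at most $1/2$ to $\alpha$.

On the second interval,

$$
\partial_tk_t=-\mathcal Lk_t+2P_{s-t}(\ell\,\mathcal Lg_{2t-s}),\qquad\partial_tg_t=-\mathcal Lg_t+2P_{s-t}\mathcal Lg_{2t-s}.
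$$

Using (9), $|a_t|\le1$ and the contractivity of $P_{s-t}$ in $L^1(\pi)$, we get

$$
\Phi'(t)\ge2\langle g_t|\nabla a_t|^2\rangle-6\|\mathcal Lg_{2t-s}\|_{L^1(\pi)} .
$$

By (7), the contribution of this interval to $\alpha$ is at most

$$
\frac12+\frac32\int_{s/2}^s\frac{\sqrt{D/2}}r\,dr=\frac12+\frac{3\log2}{2\sqrt2}\sqrt D .
$$

Thus $\alpha\le1+0.74\sqrt D$, and so $\sqrt\alpha\le1+0.37\sqrt D$. Since $2^2+3.74^2<18$, (8) yields

$$
|\mathbb E[\phi(X_s)M_s]|\le(2+3.74\sqrt D)\sqrt{V/2}\le3\sqrt{(1+D)V}.
$$

*Step 4: general $g$ and $\phi$.* Apply the result to $P_\varepsilon g$ and $P_\varepsilon\phi$. Along a sequence $\varepsilon\to0$, these converge in $L^1(\pi)$ and boundedly almost everywhere, respectively. The left side and $V$ converge, because the transition laws have densities and $\mathbb E[M_s^2\mid X_0]$ is bounded. The limit superior of the entropy drops is at most $D$, by monotonicity of relative entropy at the initial time and lower semicontinuity at the final time. $\square$

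### B. Proof of Lemma 3

We may assume that the right side is finite. Put $r_0=0$ and $r_{k+1}=s$. Let $\mathcal G_j$ be generated by the path up to $r_j$ and by $Z_1,\dots,Z_j$. Let $\mathcal G_j^-$ be the same without $Z_j$.

Take a bounded function $F$ of $(Z_1,\dots,Z_k,X_s)$. By the Markov property, $\mathbb E[F\mid\mathcal G_j^-]=\phi_j(X_{r_j};Z_{<j})$ for a bounded function $\phi_j$. Therefore

$$
\mathbb E[FM_s]=\sum_{j=1}^{k+1}\mathbb E\big[\phi_j(X_{r_j};Z_{<j})(M_{r_j}-M_{r_{j-1}})\big].
$$

Given $Z_{<j}$, the process after $r_{j-1}$ is the same diffusion, started from the conditional law $\rho_{j-1}$ of $X_{r_{j-1}}$. Apply Lemma 2 conditionally, and call the resulting quantities $D_j$ and $V_j$. Intervals of length zero contribute nothing to the sum. Cauchy–Schwarz gives

$$
|\mathbb E[FM_s]|\le\frac32B\Big(k+1+\sum_j\mathbb ED_j\Big)^{1/2}\Big(\sum_j\mathbb EV_j\Big)^{1/2}.
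$$

Now $\mathbb EV_j=\mathbb E\big(\mathbb E[F\mid\mathcal G_j^-]-\mathbb E[F\mid\mathcal G_{j-1}]\big)^2$. The differences are distinct increments of one martingale, so $\sum_j\mathbb EV_j\le\mathbb EF^2$.

Let $h_j=\mathbb E\,\mathrm{KL}(\rho_j\|\pi)$. For $1\le j\le k$, the chain rule gives

$$
h_j=h_{j-1}-\mathbb ED_j+I(X_{r_j};Z_j\mid Z_{<j})\le h_{j-1}-\mathbb ED_j+\gamma_j .
$$

In particular, every $h_j$ is finite, which justifies the use of Lemma 2. Since also $\mathbb ED_{k+1}\le h_k$, we obtain $\sum_j\mathbb ED_j\le h_0+\sum_j\gamma_j$. The supremum of $|\mathbb E[FM_s]|^2$ over bounded $F$ with $\mathbb EF^2\le1$ equals $J$, which completes the proof. $\square$

### C. Proof of Lemma 4

Let $F(O',Y)=\mathbb E[M_s\mid O',Y]-\mathbb E[M_s\mid O']$. Then $\mathbb E[F\mid O']=0$ and

$$
\Delta:=J(O',Y)-J(O')=\mathbb EF^2=\mathbb E[M_sF].
$$

Fix the value of $O'$. Write $Q_x$ for the output law of the channel at input $x$, and put $\bar F(x)=\int F\,dQ_x$. The inequality $\int(\sqrt{dQ_x}-\sqrt{d\nu})^2\le\mathrm{KL}(Q_x\|\nu)\le c$ and the triangle inequality give $\int(\sqrt{dQ_x}-\sqrt{dQ_{x'}})^2\le4c$. By Cauchy–Schwarz,

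$$
(\bar F(x)-\bar F(x'))^2\le8c\Big(\int F^2dQ_x+\int F^2dQ_{x'}\Big).
$$

Average over independent $x,x'$ drawn from the law of $X_r$ given $O'$, and then over $O'$. Since $\bar F(X_r)$ has conditional mean zero, this gives $\mathbb E\bar F(X_r)^2\le8c\Delta$.

Write $Z=(Y^1,\dots,Y^n)$ and $\hat F=\frac1n\sum_iF(O',Y^i)$. Then $\mathbb E[\hat F\mid O']=0$ and $\mathbb E[M_s\hat F]=\Delta$. By conditional independence,

$$
\mathbb E\hat F^2\le\mathbb E\bar F(X_r)^2+\Delta/n\le12c\Delta .
$$

Hence

$$
\Delta^2=\mathbb E\big[(\mathbb E[M_s\mid O',Z]-\mathbb E[M_s\mid O'])\hat F\big]^2\le\big(J(O',Z)-J(O')\big)\cdot12c\Delta ,
$$

which proves the lemma. $\square$

### D. Proof of Lemma 5

We compare both processes with the full-gradient Euler chain. The first comparison uses the idea of Das, Nagaraj, and Raj (2023) that Gaussian noise hides centered mini-batch noise. The second is the standard Girsanov argument (Dalalyan 2017).

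*Mini-batch error.* Given $\theta_t$, an SGLD step is a mixture of translates of the Gaussian full-gradient step. With $\zeta'_t$ an independent copy of $\zeta_t$, the $\chi^2$ divergence of the former from the latter satisfies

$$
1+\chi^2=\mathbb E\exp(\epsilon_t\,\zeta_t\cdot\zeta_t'/4).
$$

The exponent is centered, and its absolute value is at most $\epsilon_tG^2$. By Hoeffding's lemma, $\mathrm{KL}\le\log(1+\chi^2)\le\epsilon_t^2G^4/2$. The chain rule and Pinsker's inequality bound the distance between the trajectories by $\frac12G^2(\sum_t\epsilon_t^2)^{1/2}$.

*Euler error.* With $a_t=\epsilon_t/(2v)\le1$, the full-gradient chain has the form

$$
\theta_{t+1}=(1-a_t)\theta_t-a_tv\,b_t+\eta_t,\qquad|b_t|\le G .
$$

Unroll this recursion. The initial part has $L^2$ norm at most $R$, the gradient part has norm at most $vG$, and the Gaussian part has variance at most $2v$ per coordinate. Thus $\mathbb E|\nabla U_m(\theta_t)|^2\le\Gamma^2$.

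By Girsanov's theorem, the relative entropy of the interpolated chain from the diffusion is at most

$$
\frac{\Lambda^2}8\sum_t\int_0^{\epsilon_t}\Big(\frac{r^2\Gamma^2}4+rd\Big)dr\le\frac{\Lambda^2d}8\sum_t\epsilon_t^2 .
$$

Pinsker's inequality gives distance at most $\frac14\Lambda\sqrt d\,(\sum_t\epsilon_t^2)^{1/2}$. Adding the two distances proves the lemma. $\square$
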